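# Optimality of Maximum Likelihood among Convex Estimators of Functionals of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which estimators can improve on the plug-in, or maximum likelihood, estimator (MLE) of a functional of a discrete distribution. For entropy, the best estimators do as well with $n$ observations as the MLE does with $n\ln n$, yet classical repairs of the MLE, such as Dirichlet smoothing, do not improve its rate. We show that convexity alone forbids such a gain. For every convex functional on an alphabet of any size, the MLE attains every worst case squared error rate $n^{-\beta}\ell(n)$, with $\beta<1$ and $\ell$ slowly varying, that is attained by estimators convex in the empirical distribution. The constants depend neither on the functional nor on the alphabet. Convexity along the edge directions of the simplex suffices, and for this class of estimators the range $\beta<1$ is sharp.

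As an application, we show that the known rates of the MLE for Shannon entropy and the power sums are the minimax rates among all estimators that obey the data processing inequality. We also prove that the plug-in rates for the $L_1$ distance and for high dimensional Wasserstein costs are optimal among convex estimators. The main tool is an exact monotone coupling of two Pólya urns.

## I. Introduction

Many quantities that one wishes to learn about an unknown distribution $P=(p_1,\dots,p_S)$ are convex or concave functionals of it. The basic examples are the Shannon entropy and the power sums,
$$H(P)=-\sum_{i=1}^S p_i\ln p_i,\qquad F_\alpha(P)=\sum_{i=1}^S p_i^\alpha,\quad \alpha>0 .$$
Others are $f$-divergences, integral probability metrics, transport costs and Bayes risks. Given $n$ independent observations with empirical distribution $P_n$, the MLE of a functional $F(P)$ is $F(P_n)$.

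Jiao, Venkat, Han and Weissman [1], building on Paninski [2], determined the worst case risk of the MLE for $H$ and $F_\alpha$ by treating its bias as the error of a Bernstein polynomial. For entropy, the MLE is consistent exactly when $n\gg S$, whereas $n\gg S/\ln S$ suffices for other estimators [3]–[5]. The same enlargement of the effective sample size from $n$ to $n\ln n$ occurs for power sums [4], for the $L_1$ distance [6] and for other additive functionals [7].

The natural repairs of the MLE do not achieve it. For entropy, this was proved in [1] for the Miller–Madow correction, for Dirichlet smoothing and for the Bayes estimator under a symmetric Dirichlet prior. It was proved in [8] for the bootstrap and for jackknives of fixed order with bounded coefficients. These results treat one family of estimators at a time. They leave open whether a better smoothing rule, penalty or class of test functions could recover the logarithm, for entropy or for another functional.

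Our main result rules this out in general. Linear smoothing of a convex functional, and every penalized supremum of empirical averages, gives an estimator that is convex in $P_n$. We prove that for **every** convex functional, the MLE attains each rate of exponent $\beta<1$ that **any** convex estimator attains. The functional need not be additive, symmetric or smooth. For uniformly bounded functionals, the MLE is also consistent as soon as its sample size is of larger order than that of a consistent convex estimator.

A second result concerns the data processing inequality: merging symbols cannot increase entropy. We show that among estimators with this property, the rates found in [1] are minimax. Thus an entropy estimator that is consistent with $O(S)$ observations must sometimes report that a function of the data has more entropy than the data.

The closest statement in approximation theory that we know is due to Berens and DeVore [9]. They showed that on an interval, the Bernstein operator is extremal among linear polynomial operators preserving convexity of all orders. Our result needs only second order convexity, allows the approximant to depend arbitrarily on the functional, and is uniform in the dimension. The iteration in its proof follows the inverse theorems of Berens and Lorentz [10]. Barriers for convex or monotone procedures are also known in regression [11] and in community detection [12]. As in [12], we use an order relation between two laws of the data.

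Section II sets up the problem, and Section III states the results. Section IV explains the method, Sections V and VI prove the theorems, and the appendices prove the lemmas.

## II. Preliminaries

Let $\mathcal M_S$ be the set of distributions on $[S]=\{1,\dots,S\}$. We observe $Z_1,\dots,Z_n$ i.i.d. from $P\in\mathcal M_S$, with symbol counts $X_1,\dots,X_S$. An estimator is a function $T:[S]^n\to\mathbb R$, and its worst case risk for $F$ is $\sup_P\mathbb E_P(T-F(P))^2$.

**Definition 1.** An estimator $T$ is *convex* if it does not depend on the order of the observations and
$$2T(y,z,w)\le T(y,y,w)+T(z,z,w)\qquad\text{for all } y,z\in[S],\ w\in[S]^{n-2}. \tag{1}$$
For $n=1$ every estimator is convex. We call $T$ *concave* if $-T$ is convex.

Condition (1) asks for convexity only in the directions of the edges of the simplex, which is known as axial convexity [13]. It holds whenever $T=G(P_n)$ for a convex function $G$, which may depend on $n$, $S$ and $F$. In particular it covers:

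- $F(A(P_n))$, for convex $F$ and any affine smoothing map $A$;
- variational estimators $\sup_{g\in\mathcal G}\{\langle g,P_n\rangle-\mathrm{pen}(g)\}$, with any class $\mathcal G$ and any penalty, as in [14].

Here $A$, $\mathcal G$ and the penalty do not depend on the sample. Convex estimators are closed under maxima, nonnegative linear combinations and averaging over subsamples.

**Definition 2.** An estimator $T$ *obeys data processing* if
$$T(\phi(z_1),\dots,\phi(z_n))\le T(z_1,\dots,z_n)$$
for every sample and every map $\phi:[S]\to[S]$.

Let $F:\mathcal M_S\to\mathbb R$ be convex. Such a function is bounded and measurable, and we assume nothing further. Denote by $R_n^*$ the minimax risk, by $R_n^{\rm cvx}$ the minimax risk among convex estimators, and by $R_n^{\rm MLE}$ the worst case risk of $F(P_n)$. Then
$$R_n^*\le R_n^{\rm cvx}\le R_n^{\rm MLE}.$$
For concave $F$ we apply these definitions to $-F$. The smallest worst case bias of a convex estimator is
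$$\epsilon_n=\inf_{T\text{ convex}}\ \sup_{P}\,|\mathbb E_PT-F(P)|\le\sqrt{R_n^{\rm cvx}} .$$

For real $k>0$, let $D_k$ have the Dirichlet distribution with parameters $(kp_1,\dots,kp_S)$, so that $\mathbb ED_k=P$. Define
$$b_n(P)=\mathbb EF(P_n)-F(P),\qquad \bar b_n=\sup_Pb_n(P),\qquad b_k^{\rm Dir}(P)=\mathbb EF(D_k)-F(P).$$
We will use the bounds
$$0\le b_n(P)\le b_1(P),\qquad 0\le b^{\rm Dir}_k(P)\le b_1(P),\qquad b_1(P)\le2\epsilon_1 . \tag{2}$$
The first two follow from Jensen's inequality and $F(Q)\le\sum_iq_iF(\delta_i)$. The third holds because the mean of an estimator based on one observation is affine in $P$.

*Notation:* $\delta_i$ is the point mass at $i$, $U_j$ is the uniform distribution on $[j]$, $\langle g,P\rangle=\sum_ig(i)p_i$, and $a\wedge b=\min\{a,b\}$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend at most on $\alpha$.

## III. Main results

### A. Estimating a general convex functional

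**Theorem 1 (Optimality of the MLE).** There is an absolute constant $C$ such that for every $S$, every convex $F:\mathcal M_S\to\mathbb R$, every $n\ge1$ and every $0\le\beta<1$,
$$R_n^{\rm MLE}\le\frac{C}{(1-\beta)^3}\,\max_{1\le j\le n}\Big(\frac jn\Big)^{\beta}R_j^{\rm cvx}. \tag{3}$$
The same inequality holds with $\bar b_n^{\,2}$ and $\epsilon_j^2$ in place of $R_n^{\rm MLE}$ and $R_j^{\rm cvx}$.

Suppose that convex estimators attain a rate $r(n)$ for which $n^\beta r(n)$ is nondecreasing. Then the MLE attains $C(1-\beta)^{-3}r(n)$. Up to constants, this covers every regularly varying rate of index greater than $-1$. At such rates a convex estimator cannot gain even a logarithmic factor.

Theorem 1 comes from an inequality that holds at each distribution separately.

**Theorem 2 (Pointwise bias bound).** Let $F$ be convex, $n\ge1$, $0<k<\theta$ and $m\ge(\theta+n)^2/k$. For every $P\in\mathcal M_S$,
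$$b_m^{\rm Dir}(P)\le2\epsilon_n+\frac k\theta\,b_k^{\rm Dir}(P). \tag{4}$$
If $m$ is an integer, the same bound holds for $b_m(P)$.

**Corollary 1.** If $F:\mathcal M_S\to[0,1]$ is convex, then for all $m,n\ge1$,
$$\sqrt{R_m^{\rm MLE}}\le18\sqrt{R_n^{\rm cvx}}+\frac{36n}{m}.$$

Consider any sequence of such functionals on growing alphabets. If some convex estimator is uniformly consistent with $n$ observations, then the MLE is uniformly consistent with any $m\gg n$ observations.

**Remark 1.** The maximum in (3) and the term $n/m$ above cannot be dropped. For $n\ge2$, let $F(P)=1-\frac1n\sum_i\big(1-(1-p_i)^n\big)$. The estimator $1-\frac1n\#\{i:X_i>0\}$ is convex and unbiased, with variance at most $1/n$. At $P=U_S$ with $S\to\infty$, the MLE based on $m\ge n$ observations has bias of order $n/m$.

The next theorem shows that the restriction $\beta<1$ is necessary.

**Theorem 3 (The parametric rate).**

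1. If $R_j^{\rm cvx}\le A/j$ for all $j\le n$, then $R_n^{\rm MLE}\lesssim A\ln^3(en)/n$.
2. For every $n$ there are $S$ and a convex $F:\mathcal M_S\to[0,2]$ such that $R_j^{\rm cvx}\lesssim1/j$ for all $j\ge1$, while $R_n^{\rm MLE}\gtrsim\ln^2(en)/n$.

We do not determine the exact logarithmic loss at this endpoint.

### B. Estimating $H(P)$ and $F_\alpha(P)$

Let $R_n^{\rm dp}$ be the minimax risk among estimators that obey data processing. For $F_\alpha$ with $\alpha>1$, which increases when symbols are merged, we reverse the inequality in Definition 2.

**Theorem 4.** Let $S,n\ge3$. In each of the following cases,
$$R_n^{\rm dp}\asymp R_n^{\rm cvx}\asymp R_n^{\rm MLE}\asymp
\begin{cases}
\dfrac{S^2}{n^2}+\dfrac{\ln^2S}{n} & \text{for } H,\ \ n\ge S,\\[2mm]
\dfrac{S^2}{n^{2\alpha}}+\dfrac{S^{2-2\alpha}}{n} & \text{for } F_\alpha,\ \ 0<\alpha<1,\ n\ge S,\\[2mm]
n^{-2(\alpha-1)} & \text{for } F_\alpha,\ \ 1<\alpha<3/2,\ S\ge n.
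\end{cases}$$
For $H$ and $S\ge n$, both $R_n^{\rm dp}$ and $R_n^{\rm cvx}$ are $\gtrsim1$.

For $\alpha\ge3/2$ the MLE is already minimax rate-optimal [1].

The entropy lower bound applies to all of the following estimators, however their fixed parameters are chosen.

- Dirichlet smoothing with any parameter vector is concave. So is the Bayes estimator under any Dirichlet prior. Indeed, it is a constant minus a positive multiple of $\sum_i y_i\psi(y_i+1)$, where $y_i$ is $X_i$ plus the prior parameter and $\psi$ is the digamma function [1, Sec. II]. The function $y\psi(y+1)=y\psi(1)+\sum_{j\ge1}\big(\frac yj-\frac y{y+j}\big)$ is convex.
- Every estimator of the form $\text{const}-\frac1n\sum_{i:X_i>0}X_i\,c(X_i)$ with $c$ nondecreasing obeys data processing. This includes the Miller–Madow estimator, Grassberger's estimator [15], and the jackknife, for which $c(x)=x\ln x-(x-1)\ln(x-1)$.
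- The shrinkage estimator $H(\lambda U_S+(1-\lambda)P_n)$ of [16] obeys data processing, because its data-driven weight $\lambda$ is a nonincreasing function of $\sum_iX_i^2$.

### C. Estimating distances

The $L_1$ distance lies at the endpoint $\beta=1$ and needs a separate argument.

**Theorem 5.** Let $2\le S\le n$, $q=\frac1{2(S-1)}$ and $Q=(q,\dots,q,\frac12)$. For $F(P)=\|P-Q\|_1$,
$$R_n^{\rm cvx}\asymp R_n^{\rm MLE}\asymp S/n .$$

Table I collects these rates.

| Functional | All estimators | Convex estimators, and the MLE |
|---|---|---|
| $H$ | $\frac{S^2}{(n\ln n)^2}+\frac{\ln^2S}{n}$ | $\frac{S^2}{n^2}+\frac{\ln^2S}{n}$ |
| $F_\alpha$, $0<\alpha<1$ | $\frac{S^2}{(n\ln n)^{2\alpha}}+\frac{S^{2-2\alpha}}{n}$ | $\frac{S^2}{n^{2\alpha}}+\frac{S^{2-2\alpha}}{n}$ |
| $F_\alpha$, $1<\alpha<\frac32$ | $(n\ln n)^{-2(\alpha-1)}$ | $n^{-2(\alpha-1)}$ |
| $L_1$ distance, worst $Q$ | $\frac S{n\ln n}$ | $\frac Sn$ |

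*Table I. Minimax squared error rates. The middle column is from [4]–[6] and holds in the ranges stated there. The right column is given by Theorems 4 and 5.*

Since no constant depends on $S$, the method also applies to continuous sample spaces. Let $W_p$ be the Wasserstein distance on $[0,1]^d$.

**Theorem 6.** Let $p\ge1$ and $d>2p$. Let $T$ be an estimator based on independent samples of size $n$ from $P$ and $Q$, and suppose that it is convex in the first sample. Then
$$\sup_{P,Q}\big|\mathbb ET-W_p^p(P,Q)\big|\ge c_{p,d}\,n^{-p/d},$$
where $c_{p,d}>0$ and the supremum is over finitely supported distributions on $[0,1]^d$.

The plug-in estimator has mean absolute error $O(n^{-p/d})$ when $p=1$ and $d\ge3$ [17], and when $1\le p\le2$ and $d\ge5$ [18]. The lower bounds in [18], [19], which hold for all estimators, match this only up to logarithmic factors. Theorem 6 closes the gap for convex estimators. These include entropic optimal transport and the dual problem restricted to any fixed class of potentials. For $p=1,2$ they also include the debiased Sinkhorn divergence, which is convex in each argument [20, Thm. 1].

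## IV. Fundamental ideas of the analysis

### A. Bias

The mean of $T$ is a polynomial in $P$ whose Bernstein coefficients are the values of $T$. Thus $\epsilon_n$ is the error of a best shape-preserving polynomial approximation of $F$, and $\bar b_n$ is the error of its Bernstein polynomial. We compare them using two priors whose samples can be ordered, even though they may be easy to tell apart.

A sample of size $n$ from the random distribution $P_m$, with $m\gg n$, looks like a sample from $P$ with about $n^2/m$ additional ties. As many ties can be produced by moving a total mass of only about $n/m$ onto random atoms of mass about $1/n$. Ties increase a convex estimator on average, while moving so little mass cannot increase a convex functional by much. Hence a convex estimator can be accurate under both priors only if $\mathbb EF(P_m)$ is close to $F(P)$.

To make this precise, let $\pi$ be a partition of $[n]$. Let $Z^\pi$ be the sample obtained by giving each block of $\pi$ an independent label drawn from $P$.

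**Lemma 1.** If $T$ is convex and $\pi$ refines $\sigma$, then $\mathbb ET(Z^\pi)\le\mathbb ET(Z^\sigma)$.

The Ewens partition with parameter $k$ is built one index at a time. Index $i+1$ joins an existing block $B$ with probability $|B|/(k+i)$, and otherwise opens a new block. We use three representations of a sample of size $n$ from a random distribution.

**(a)** A sample from $P_m$ has the law of $Z^\Pi$, where $\Pi$ is the pattern of ties among $n$ uniform draws from $[m]$.

**(b)** A sample from $D_m$ has the law of $Z^\Pi$, where $\Pi$ is the Ewens partition with parameter $m$ [21].

**(c)** For $0<k<\theta$, let
$$Q_{k,\theta}=(1-V)P+VD_k,\qquad V\sim\mathrm{Beta}(k,\theta-k)\text{ independent of }D_k. \tag{5}$$
Mark each index independently with probability $V$. Give the marked indices an Ewens partition with parameter $k$, and leave the others as singletons. Call the result $\Sigma$. By (b), a sample from $Q_{k,\theta}$ has the law of $Z^\Sigma$.

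**Lemma 2.** Let $0<k<\theta$ and $km\ge(\theta+n)^2$. Each of the partitions $\Pi$ in (a) and (b) can be coupled with $\Sigma$ so that $\Pi$ refines $\Sigma$ with probability one.

The coupling has no exceptional event, so we need no bound on the size or sensitivity of the estimator.

### B. Variance

For a general convex functional the bounded differences of $F(P_n)$ can be large. We instead use subgradients to bound the Efron–Stein sum by the bias and by a quantity that limits every estimator.

**Lemma 3.** If $F$ is convex, $n\ge2$ and $h=\lfloor n/2\rfloor$, then
$$\sqrt{R_n^{\rm MLE}}\le3\bar b_h+12\sqrt{R_h^*}.$$

### C. Lower bounds

Inequality (4) is also a lower bound on $\epsilon_n$. For estimators that obey data processing we use Lemma 2 directly, since a sample with coarser ties is a function of a sample with finer ties. The variance terms come from Le Cam's two-point method, in the following form.

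**Lemma 4.** Let $\omega_n=\sup\{|F(P)-F(Q)|:\chi^2(Q\|P)\le1/n\}$. Then $\omega_n\le6\sqrt{R_n^*}$.

## V. Proofs of the upper bounds

### A. Proof of Theorem 2

Let $T$ be a convex estimator with sample size $n$ and worst case bias $\epsilon$, and put $u(Q)=\mathbb E_QT$. Let $M$ be $D_m$, or $P_m$ if $m$ is an integer. Lemmas 1 and 2 give
$$\mathbb Eu(M)=\mathbb ET(Z^\Pi)\le\mathbb ET(Z^\Sigma)=\mathbb Eu(Q_{k,\theta}).$$
Since $|u-F|\le\epsilon$, $F$ is convex and $\mathbb EV=k/\theta$,
$$\mathbb EF(M)\le2\epsilon+\mathbb EF(Q_{k,\theta})\le2\epsilon+\Big(1-\frac k\theta\Big)F(P)+\frac k\theta\,\mathbb EF(D_k).$$
Subtract $F(P)$ and take the infimum over $T$. ∎

### B. Proof of Theorem 1

We first bound the bias. Put $\lambda=\beta/2$ and $\gamma=\frac12-\lambda\in(0,\frac12]$. Fix $P$ and an integer $h\ge1$, and set
$$E=\max_{1\le j\le h}j^\lambda\epsilon_j,\qquad A=\sup_{0<m\le h}m^\lambda b_m^{\rm Dir}(P).$$
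By (2), $A$ is finite. We claim that for every real $0<m\le h$,
$$m^\lambda b_m^{\rm Dir}(P)\le2\sqrt{8/\gamma}\,E+(1-\gamma/2)A . \tag{6}$$

Let $j=\lfloor\gamma m/4\rfloor$. If $j=0$, then $m<4/\gamma$, and (6) follows from (2).

If $j\ge1$, then $m/j\le8/\gamma$. Apply Theorem 2 with sample size $j$ and
$$k=m/4,\qquad \theta=(1-\gamma/2)\,m/2 .$$
Its conditions hold because $\theta\ge3m/8>k$ and $\theta+j\le m/2$. It gives
$$m^\lambda b_m^{\rm Dir}(P)\le2(m/j)^\lambda E+\frac{4^{-\gamma}}{1-\gamma/2}\,A .$$
On $[0,\frac12]$ we have $4^{-\gamma}\le1-\gamma\le(1-\gamma/2)^2$, which proves (6).

Taking the supremum over $m$ in (6) yields $A\le4\sqrt8\,\gamma^{-3/2}E$. For $m=h$, the proof of (6) also applies with $b_h(P)$ on the left. Hence
$$\bar b_h\le12\,\gamma^{-3/2}\max_{1\le j\le h}(j/h)^{\lambda}\epsilon_j . \tag{7}$$
Squaring gives the second assertion of the theorem.

For the risk, let $\rho=\max_{j\le n}(j/n)^\lambda\sqrt{R_j^{\rm cvx}}$. If $n\ge2$, then $h=\lfloor n/2\rfloor\ge n/3$. Lemma 3 and (7) give
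$$\sqrt{R_n^{\rm MLE}}\le\sqrt3\,\big(36\gamma^{-3/2}+12\big)\rho ,$$
which implies (3). If $n=1$, an estimator with worst case risk $R$ satisfies $|T(z)-F(\delta_z)|\le\sqrt R$ for all $z$. Therefore $R_1^{\rm MLE}\le4R_1^{\rm cvx}$. ∎

### C. Proofs of Corollary 1 and Theorem 3, part 1

The corollary is trivial for $m<10n$. Otherwise let $h=\lfloor m/2\rfloor\ge5n$, and apply Theorem 2 with $\theta=n$ and $k=4n^2/h$. Since $b_k^{\rm Dir}\le1$,
$$\bar b_h\le2\epsilon_n+4n/h\le2\epsilon_n+12n/m .$$
The corollary now follows from Lemma 3 and $R_h^*\le R_n^*\le R_n^{\rm cvx}$.

For Theorem 3, part 1, take $1-\beta=1/\ln(en)$ in (3). The maximum there is at most $An^{-\beta}\le eA/n$. ∎

## VI. Proofs of the lower bounds

### A. Lower bounds for $H(P)$ and $F_\alpha(P)$

We prove Theorem 4. In each of its three cases, $R_n^{\rm MLE}$ is at most a constant times the displayed rate by [1, Thms. 1 and 3].

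Let $\Phi$ be $F_\alpha$ if $\alpha<1$, $H$ if $\alpha=1$, and $-F_\alpha$ if $1<\alpha<3/2$. Then $\Phi$ is concave and symmetric.

*Reduction to data processing.* Averaging a concave estimator over permutations of the alphabet keeps it concave and does not increase its worst case risk. Fix two symbols with total count $t$. The averaged estimator is a concave function of the count of the first symbol on $\{0,\dots,t\}$, with equal values at the endpoints. It therefore cannot increase when the two symbols are merged. Every map $\phi$ is a composition of such merges and a permutation. Hence $R_n^{\rm dp}\le R_n^{\rm cvx}$, and it suffices to bound $R_n^{\rm dp}$ from below.

*The prior.* Let $m=\lfloor((S\wedge n)-1)/2\rfloor\ge1$. We have
$$\Phi(U_{2m})-\Phi(U_m)=c_\alpha m^{1-\alpha},$$
where $c_1=\ln2$ and $c_\alpha=|2^{1-\alpha}-1|$ otherwise. For $\eta\in(0,1)$ put $\theta=\eta m/4$ and $k=\eta\theta$, so that $km=4\theta^2$. Let $Q$ be the random distribution (5) with $P=U_{2m}$, and write $D=D_k$. Then
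$$\mathbb EF_2(D)=\frac{k/(2m)+1}{k+1}\le\frac5{\eta^2m}.$$
Jensen's inequality gives $H(D)\ge-\ln F_2(D)$, and $F_\alpha(D)\le F_2(D)^{\alpha-1}$ for $1<\alpha<2$. By concavity of $\Phi$,
$$\Phi(U_{2m})-\mathbb E\Phi(Q)\le\eta\big(\Phi(U_{2m})-\mathbb E\Phi(D)\big)\le m^{1-\alpha}\cdot
\begin{cases}2\eta&\alpha<1,\\ \eta\ln(10/\eta^2)&\alpha=1,\\ 5\eta^{3-2\alpha}&1<\alpha<3/2.\end{cases}$$
We can therefore fix $\eta$, depending only on $\alpha$, such that
$$\mathbb E\Phi(Q)-\Phi(U_m)\ge\tfrac12c_\alpha m^{1-\alpha}. \tag{8}$$

*The first term of the rate.* Put $\tau=\theta/(2n)$, and define
$$\tilde Q=\tau Q+(1-\tau)\delta_S,\qquad \tilde U=\tau U_m+(1-\tau)\delta_S .$$
Since $S>2m$, we have $\Phi(\tilde Q)-\Phi(\tilde U)=\tau^\alpha\big(\Phi(Q)-\Phi(U_m)\big)$.

Draw samples $Y$ from $\tilde U$ and $Y'$ from $\tilde Q$, using the same positions for the symbol $S$. The number $N$ of other positions is binomial with mean $\theta/2$ and is independent of $Q$. The event $\mathcal E=\{N\le\theta\}$ has probability at least $1/2$.

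On $\mathcal E$ we have $km\ge(\theta+N)^2$. By Lemma 2, the remaining entries can be coupled so that equal entries of $Y$ correspond to equal entries of $Y'$. Then $Y'$ is the image of $Y$ under some map $\phi$.

If $T$ obeys data processing, it follows that $\mathbb E[T(Y')\mathbf 1_{\mathcal E}]\le\mathbb E[T(Y)\mathbf 1_{\mathcal E}]$. If $T$ has worst case risk $R$, then
$$\mathbb P(\mathcal E)\,\mathbb E\big[\Phi(\tilde Q)-\Phi(\tilde U)\big]\le\mathbb E|T(Y')-\Phi(\tilde Q)|+\mathbb E|T(Y)-\Phi(\tilde U)|\le2\sqrt R .$$
Together with (8), this gives
$$\sqrt R\gtrsim\tau^\alpha m^{1-\alpha}\gtrsim\frac{S\wedge n}{n^\alpha}.$$
This proves the first term in the first two cases, the third case, and the last assertion of the theorem.

*The second term of the rate.* Let $\alpha\le1$ and $P^t=tU_{S-1}+(1-t)\delta_S$. For $t=\frac12-\frac1{2\sqrt n}$ we have $\chi^2(P^t\|P^{1/2})=1/n$. The function $t\mapsto\Phi(P^t)$ is concave. Its derivative at $1/2$ is $\ln(S-1)$ if $\alpha=1$, and $\alpha2^{1-\alpha}\big((S-1)^{1-\alpha}-1\big)$ if $\alpha<1$. So $\omega_n$ is at least this derivative divided by $2\sqrt n$, and Lemma 4 finishes the proof. ∎

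### B. Lower bound for the $L_1$ distance

We prove Theorem 5. The upper bound follows from $\mathbb E\|P_n-P\|_1^2\le\mathbb E\chi^2(P_n\|P)\le S/n$.

Let $t=\frac14\sqrt{q/n}$, so that $t\le q/2$. For $\xi\in[-t,t]^{S-1}$ put
$$P^\xi=\Big(q+\xi_1,\dots,q+\xi_{S-1},\ \tfrac12-\sum_i\xi_i\Big).$$
The last coordinate is at least $1/4$, and $\|\xi\|_1\le F(P^\xi)\le2\|\xi\|_1$.

Let $T$ be convex. Fix all coordinates of $\xi$ except the $i$th, and regard $\mathbb E_{P^\xi}T$ as a function $u$ of $x=q+\xi_i$. The last coordinate of $P^\xi$ is $c-x$ for a constant $c\le1$. We have
$$u''(x)=n(n-1)\,\mathbb E\big[T(i,i,w)-2T(i,S,w)+T(S,S,w)\big],$$
where $w$ is a sample of size $n-2$ from $P^\xi$. By (1), $u''$ is a nonnegative combination of functions $f(x)=x^a(c-x)^b$ with $b\le n$.

Let $|x-q|\le t/4$ and $0\le v\le t/(8q)$. Then $|xe^{\pm v}-q|\le t/2$, and
$$\frac{f(xe^v)f(xe^{-v})}{f(x)^2}=\Big(1-\frac{2cx(\cosh v-1)}{(c-x)^2}\Big)^b\ge(1-36qv^2)^n\ge\frac12 .$$
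Hence $f(x)\le f(xe^v)+f(xe^{-v})$, and the same inequality holds for $u''$. Integrating it over $v$ gives
$$u''(x)\le\frac{16}{t}\int_{|y-q|\le t/2}u''(y)\,dy .$$
Write $\Delta_s=u(q+s)+u(q-s)-2u(q)=\int(s-|y-q|)_+\,u''(y)\,dy$. The last display implies $u''(x)\le32\Delta_t/t^2$. For $s=t/128$, it follows that $\Delta_s\le\Delta_t/512$.

Let the $\xi_i$ be independent and equal to $\pm s$ with probability $1/2$ each. Let the $\xi_i'$ be independent, equal to $\pm t$ with probability $1/1024$ each, and zero otherwise. Replacing one coordinate at a time shows that $\mathbb E\,\mathbb E_{P^\xi}T\le\mathbb E\,\mathbb E_{P^{\xi'}}T$. Therefore
$$2\epsilon_n\ge\mathbb EF(P^\xi)-\mathbb EF(P^{\xi'})\ge(S-1)\Big(\frac t{128}-\frac{2t}{512}\Big)\gtrsim\sqrt{S/n}. \qquad∎$$

### C. Lower bound for Wasserstein costs

We prove Theorem 6. Let $m=Kn$, where the integer $K>4$ is chosen below. Let $Q$ be uniform on a regular grid in $[0,1]^d$, and take the grid as the alphabet. The functional $F(P)=W_p^p(P,Q)$ is convex. Averaging $T$ over the second sample gives a convex estimator of $F$ with the same bias, so it suffices to bound $\epsilon_n$.

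For $d>2p$, Fournier and Guillin [17] proved that $\mathbb EW_p^p(P_j,P)\le C_1j^{-p/d}$ for every $j$ and every distribution $P$ on $[0,1]^d$. Thus, for every $k>0$,
$$b_j(Q)\le C_1j^{-p/d}\le C_1k^{-p/d}\big(1+\sqrt{k/j}\big).$$
Lemma 6 in Appendix A then gives $b_k^{\rm Dir}(Q)\le6C_1k^{-p/d}$.

If the grid is fine enough, any $m$ balls of radius $c_dm^{-1/d}$ carry at most half the mass of $Q$. Hence $b_m(Q)\ge c_1m^{-p/d}$. The positive constants $c_1$ and $C_1$ depend only on $p$ and $d$.

Theorem 2 with $\theta=n$ and $k=4n/K$ now gives
$$2\epsilon_n\ge b_m(Q)-\frac4K\,b_k^{\rm Dir}(Q)\ge(Kn)^{-p/d}\big(c_1-24C_1K^{2p/d-1}\big).$$
Since $2p<d$, the bracket is at least $c_1/2$ for a large constant $K$. ∎

### D. Lower bound for the MLE at the parametric rate

We prove Theorem 3, part 2. Let $S\ge16n$ be a power of $4$. For each integer $0\le r\le\log_4n$, divide $[S]$ into $4^r$ cells $A$ of equal size, and put
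$$G_r(P)=\sum_A\Big(\sum_{z\in A}p_z^2\Big)^{1/2},\qquad F=\sum_r2^{-r}G_r .$$
Each $G_r$ is convex with values in $[0,1]$.

Since $\sqrt y\ge(3y-y^2)/2$ for $y\ge0$, every random variable $Y\ge0$ with mean $\mu>0$ satisfies
$$\sqrt\mu-\frac{\mathrm{Var}\,Y}{2\mu^{3/2}}\le\mathbb E\sqrt Y\le\sqrt\mu . \tag{9}$$

*The MLE.* At $P=U_S$ we have $G_r(P)=2^r/\sqrt S\le2^r/(4\sqrt n)$. Let $N_A$ be the number of observations in $A$. It is binomial with mean $n/4^r\ge1$, and $G_r(P_n)\ge\sum_A\sqrt{N_A}/n$. By (9), $\mathbb EG_r(P_n)\ge2^r/(2\sqrt n)$. Each $r$ thus contributes at least $1/(4\sqrt n)$ to the bias, and so $\bar b_n\gtrsim\ln(en)/\sqrt n$.

*A convex estimator.* For sample size $j=1$ use $T=0$. For $j\ge2$ put
$$Y_A=\sum_{z\in A}X_z(X_z-1),\qquad T_r=\sum_A\sqrt{\frac{Y_A+1/2}{j(j-1)}} .$$
As a function of two counts in $A$, $\sqrt{Y_A+1/2}$ has the form $\sqrt{(X_y-\frac12)^2+(X_z-\frac12)^2+c}$ with $c\ge0$. As a function of one count, it has the form $\sqrt{(X_z-\frac12)^2+c}$ with $c\ge0$.

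Hence $T_r$ satisfies (1). It also changes by at most $2/\sqrt{j(j-1)}$ when one observation is changed. The bounded differences inequality [22, Cor. 3.2] gives $\mathrm{Var}\,T_r\le1/(j-1)$.

The mean of $Y_A$ is $\mu=j(j-1)\sum_{z\in A}p_z^2$. Counting overlapping pairs of observations gives
$$\mathrm{Var}\,Y_A\le2\mu+4j(j-1)(j-2)\sum_{z\in A}p_z^3\le2\mu+4\mu^{3/2}.$$
So $|\mathbb E\sqrt{Y_A+1/2}-\sqrt\mu|\le3$, by (9) if $\mu\ge1$ and trivially otherwise. The bias of $T_r$ is therefore at most $5\cdot4^r/j$.

The convex estimator $\sum_{4^r\le j\wedge n}2^{-r}T_r$ has standard deviation at most $2/\sqrt{j-1}$. Its bias for $F$ is at most
$$\sum_{4^r\le j}\frac{5\cdot2^r}{j}+\sum_{4^r>j}2^{-r}\le\frac{12}{\sqrt j}.$$
Thus $R_j^{\rm cvx}\lesssim1/j$. ∎

## Appendix A. Auxiliary lemmas

The first lemma is Hoeffding's comparison of sampling with and without replacement [23].

**Lemma 5.** Let $F$ be convex and $l\le n$, and let $P_l$ be the empirical distribution of $Z_1,\dots,Z_l$. Then
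$$F(P_n)\le\mathbb E[F(P_l)\mid P_n]\le F(P_n)+\bar b_l .$$
In particular, $b_n(P)$ is nonincreasing in $n$.

*Proof.* The first inequality is Jensen's. For the second, draw the pattern of ties among $l$ uniform draws from $[n]$. Fill its blocks with observations $Z_i$ whose indices are distinct and chosen at random from $[l]$. Given $P_n$, the result is an i.i.d. sample of size $l$ from $P_n$. Given $Z_1,\dots,Z_n$, its empirical distribution has mean $P_l$. Jensen's inequality gives $\mathbb E[F(P_l)\mid P_n]\le F(P_n)+b_l(P_n)$. ∎

The second lemma adapts the classical multiplier inequality [24, Sec. 2.9].

**Lemma 6.** Let $F$ be convex and $k>0$. If $b_j(P)\le A(1+\sqrt{k/j})$ for all $j\ge1$, then $b_k^{\rm Dir}(P)\le6A$.

*Proof.* Write $D_k=\sum_{i\ge1}w_i\delta_{Z_i}$, where the $Z_i$ are i.i.d. from $P$ and $w_1\ge w_2\ge\cdots$ are Poisson–Dirichlet weights independent of them [25]. The weights sum to one. Also $\mathbb E\sum_iw_i^3=\frac2{(k+1)(k+2)}$, the probability that three given indices share an Ewens block.

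Summation by parts expresses $D_k$ as the convex combination $\sum_jj(w_j-w_{j+1})P_j$. With $N(u)=\#\{i:w_i>u\}$, Jensen's inequality gives
$$b_k^{\rm Dir}(P)\le A+A\sqrt k\ \mathbb E\sum_j\sqrt j\,(w_j-w_{j+1})=A+A\sqrt k\int_0^\infty\mathbb E\sqrt{N(u)}\,du .$$
Use $N(u)\le1/u$ for $u\le1/k$, and $\mathbb EN(u)\le2/(k^2u^3)$ for $u>1/k$. The integral is at most $(2+2\sqrt2)/\sqrt k<5/\sqrt k$. ∎

## Appendix B. Proofs of the main lemmas

### A. Proof of Lemma 1

It suffices to treat the case where $\sigma$ merges two blocks of $\pi$, of sizes $a$ and $b$. Fix the labels of the other blocks and two symbols $y,z$. Let $t(i)$ be the value of $T$ when $i$ of the $a+b$ positions hold $y$ and the rest hold $z$. By (1) the sequence $t$ is convex, so
$$t(a)+t(b)\le t(0)+t(a+b).$$
Average over independent $y,z\sim P$ and over the other labels. Each term on the left becomes $\mathbb ET(Z^\pi)$, and each term on the right becomes $\mathbb ET(Z^\sigma)$. ∎

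### B. Proof of Lemma 2

Let $\Pi_i$ and $\Sigma_i$ be the restrictions to $[i]$, and let $A_i$ be the set of marked indices in $[i]$. Write $(x)_j=x(x+1)\cdots(x+j-1)$.

A given set $A\subseteq[i]$ equals $A_i$ with probability $(k)_{|A|}(\theta-k)_{i-|A|}/(\theta)_i$. Multiplying by the Ewens probability of the partition of $A$ gives
$$\mathbb P(\Sigma_i=\sigma,\ A_i=A)=\frac{(\theta-k)_{i-|A|}}{(\theta)_i}\prod_{B\in\sigma,\ B\subseteq A}k\,(|B|-1)! \tag{10}$$
whenever every index outside $A$ is a singleton of $\sigma$.

Given $(\Sigma_i,A_i)$, index $i+1$ therefore joins a marked block $B$ with probability $|B|/(\theta+i)$. A block of size at least two is always marked.

For a singleton, condition on $\Sigma_i$ and on the marks of the other indices, and let $u$ be the number of those that are unmarked. By (10), the odds that the singleton is marked are $k:(\theta-k+u)$. It is thus marked with probability at least $k/(\theta+n)$.

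Consequently, for $i<n$ and every block $B$ of $\Sigma_i$,
$$s_B:=\mathbb P(i+1\text{ joins }B\mid\Sigma_i)\ge\frac{k\,|B|}{(\theta+n)^2}\ge\frac{|B|}m . \tag{11}$$
In $\Pi$, index $i+1$ joins a block $B'$ with probability $1/m$ in case (a) and $|B'|/(m+i)$ in case (b). Both are at most $|B'|/m$.

We construct the coupling by induction on $i$. Suppose that $\Pi_i$ refines $\Sigma_i$. For a block $B$ of $\Sigma_i$, let $a_B$ be the probability that $i+1$ joins some block of $\Pi_i$ contained in $B$. By (11), $a_B\le|B|/m\le s_B$.

Place $i+1$ in $\Pi$ first. If it joins a block contained in $B$, let it join $B$ in $\Sigma$. If it opens a new block, let it join each block $B$ of $\Sigma_i$ with probability
$$\frac{s_B-a_B}{1-\sum_{B''\in\Sigma_i}a_{B''}},$$
and let it open a new block of $\Sigma$ with the remaining probability.

Given the joint past, each partition has its correct transition probabilities. In every case $\Pi_{i+1}$ refines $\Sigma_{i+1}$. ∎

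### C. Proof of Lemma 3

Fix $P$ and write $\omega=\omega_h$. The differences $b_{l-1}(P)-b_l(P)$, for $h<l\le n$, sum to at most $\bar b_h$. Since $n-h\ge n/2$, there is an $l$ in this range with
$$l\,\big(b_{l-1}(P)-b_l(P)\big)\le2\bar b_h . \tag{12}$$

Let $P_l^{(i)}=P_l+(P_l-\delta_{Z_i})/(l-1)$ be the empirical distribution of $Z_1,\dots,Z_l$ with $Z_i$ left out. Put $\Delta_i=F(P_l^{(i)})-F(P_l)$. Since $P_l$ gives $Z_i$ mass at least $1/l$, we have $\chi^2(P_l^{(i)}\|P_l)\le1/(l-1)\le1/h$. Hence $\Delta_i\le\omega$.

The point $P_l$ is in the relative interior of the face determined by its support. The restriction of $F$ to that face has a subgradient $g$ at $P_l$, which we normalize by $\langle g,P_l\rangle=0$. Thus $F(Q)-F(P_l)\ge\langle g,Q\rangle$ for all $Q$ in the face. Put
$$u_i=\langle g,P_l^{(i)}\rangle=-\frac{g(Z_i)}{l-1}.$$
Then $u_i\le\Delta_i$ and $\sum_{i\le l}u_i=0$.

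Let $s^2=\sum_{i\le l}g(Z_i)^2$. If $s>0$, then $Q=(1+g/s)P_l$ is a distribution in the face, with $\chi^2(Q\|P_l)=1/l$ and $\langle g,Q\rangle=s/l$. So $s\le l\omega$, and hence $\sum_iu_i^2\le4\omega^2$.

From $u_i\le\Delta_i\le\omega$ we get $\Delta_i^2-u_i^2\le2\omega(\Delta_i-u_i)$. Summing over $i$ gives
$$\sum_i\Delta_i^2\le4\omega^2+2\omega\sum_i\Delta_i .$$
The Efron–Stein inequality [22, Thm. 3.1] states that $\mathrm{Var}\,f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f_i$ does not depend on $Z_i$. Since $\mathbb E\sum_i\Delta_i$ is the left side of (12),
$$\mathrm{Var}\,F(P_l)\le4\omega^2+4\omega\bar b_h\le(2\omega+\bar b_h)^2 .$$

The $L_2$ norm of $F(P_l)-F(P)$ is therefore at most $2\omega+2\bar b_h$. Conditioning on $P_n$ does not increase this norm. By Lemma 5, $\mathbb E[F(P_l)\mid P_n]$ differs from $F(P_n)$ by at most $\bar b_l\le\bar b_h$. Hence the $L_2$ norm of $F(P_n)-F(P)$ is at most $2\omega+3\bar b_h$, and Lemma 4 completes the proof. ∎

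### D. Proof of Lemma 4

If $\chi^2(Q\|P)\le1/n$, then $\chi^2(Q^{\otimes n}\|P^{\otimes n})\le e-1$. The total variation distance between the two product laws is then at most $\frac12\sqrt{e-1}<\frac23$. Every estimator $T$ with worst case risk $R$ therefore satisfies
$$2\sqrt R\ge\mathbb E_P|T-F(P)|+\mathbb E_Q|T-F(Q)|\ge\tfrac13|F(P)-F(Q)| . \qquad∎$$
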